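# Slow Learner: Worst-Case Round Counts for Counterfactual-Guided Harness Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

CHASE (Zhu et al., 2026) constrains harness evolution with an archive of protocol transformations. Its analysis bounds the number of confirmed rounds by a packing number, and separately bounds the gain lost when transformations are composed. We determine how much the second property can improve the first bound. For every finite family of transformations closed under composition, and with exact evaluation, we give a formula for the worst-case number of confirmed rounds. The formula shows that the packing bound is tight. It involves an integer $k$, roughly the confirmation threshold divided by the tolerance when composition causes no excess loss.

We then study reorderings of $n$ fields under the composition condition alone. With zero tolerance and zero excess loss, fewer than $3n/2$ rounds are confirmed. With any fixed positive tolerance, the worst case is $n!/n^{O(1)}$ rounds. For large $k$, composition is worth the removal of only $(1+o(1))(\log k)^2/(2\log\log k)$ fields. The matching upper bound rests on a new diameter theorem: any $(n-r)!$ permutations of $n$ points generate their group by inverse-free words of length $\exp((1+o(1))\sqrt{r\log r})$ as $r\to\infty$, uniformly in $n$. Finally, archiving inverses reduces the count on any finite group $G$ to $O(k|G|^{1/\lceil k/2\rceil})$, and this exponent is attained.

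## 1 Introduction

An evolved agent harness may owe its gain to the way a benchmark presents its tasks. Counterfactual Harness Search and Evolution (CHASE) tests for this with two agents (Zhu et al., 2026). A Proposer maximizes the released gain, while losing at most $\varepsilon$ of it under each archived protocol transformation. A Challenger looks for a transformation that destroys at least $\eta=\varepsilon+\gamma$. If it succeeds, the round is *confirmed* and the transformation joins the archive. Each confirmed round consumes fresh tasks and adds an evaluation pass for every later candidate.

Theorem 2 of Zhu et al. bounds the number of confirmed rounds by $(C/\gamma)^d$, up to estimation error, where $d$ is a packing dimension of the harness class. That proof makes no use of composition. Their Theorem 1, however, uses the fact that a composition destroys at most the sum of what its two parts destroy, plus a defect $\rho$. An archive therefore also constrains the harness on short products of its entries. If $\varepsilon=\rho=0$ and the transformations form a group, every confirmed round at least doubles the subgroup generated by the archive. The process then ends after logarithmically many rounds. We ask: *how much of this speed-up survives a positive tolerance?*

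For field reorderings, the kind of transformation that CHASE archives on SWE-Bench Pro, very little survives. Take twenty fields and $\rho=0$, with no packing restriction. Zero tolerance allows at most 27 confirmed rounds. A tolerance of one twelfth of the threshold allows more than six billion.

We prove four results.

- Theorem 1 gives the exact worst-case round count for every finite family closed under composition, assuming exact evaluation. At positive tolerance, no choice of Challenger reduces it.
- Theorem 2 evaluates this count for reorderings, with the sharp leading constant as $k\to\infty$.
- Theorem 3 is the sharp diameter bound for large sets of permutations that Theorem 2 requires.
- Theorem 4 shows what is gained by archiving the inverse of each confirmed transformation, and limits what any archive of fixed transformations can achieve.

## 2 Related Work

**Harness evolution.** The closest work is Zhu et al. (2026). The upper bound in our Theorem 1 combines their packing argument with their induction over compositions. They give no lower bound. Cai et al. (2026) bound the number of evaluations needed to validate one harness update. Our lower bounds concern the number of updates, and hold even when evaluation is exact.

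**Counterexample-guided optimization.** Repeatedly adding a violated constraint goes back to Kelley (1960) and Blankenship and Falk (1976). Kelley's method can take exponentially many steps (Nesterov, 2004, §3.3.2). Sequences whose terms are not controlled by their predecessors also underlie the eluder dimension (Russo and Van Roy, 2013). Subgroup chains bound the number of mistakes in learning lattices (Helmbold et al., 1992), and the zero-tolerance argument above is of that kind. We determine what replaces subgroup chains at positive tolerance.

**Diameters of permutation groups.** Babai and Seress (1992) bound the diameter of every subgroup of $S_n$ by $\exp((1+o(1))\sqrt{n\log n})$, and a result of Babai (2006) removes the need for inverses. Helfgott and Seress (2014) give a quasipolynomial bound for transitive groups. Eberhard et al. (2026) give bounds for arbitrary finite groups. These bounds hold for all generating sets and grow with $n$. Closest to our Theorem 3, Keevash and Lifshitz (2023) obtain diameter $O(r^2)$ for inverse-closed generating sets of the alternating group with density $n^{-r}$, when $1\le r\le n^{1-\Omega(1)}$. An archive need not contain inverses and may generate any subgroup. Theorem 3 covers all such sets at all densities, and its case $r=n$ is the Babai–Seress bound.

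**Product-free sets.** Cosets are the classical examples of product-free sets, and our hard reorderings form a coset. Keevash et al. (2022) determine the largest product-free subsets of large alternating groups. Illingworth et al. (2023) study subsets of free semigroups in which no element is a nontrivial product of at most $k$ elements. We need an ordered version of that notion in $S_n$.

## 3 Counting Confirmed Rounds

### 3.1 Problem Setup

Let the valid transformations form a finite monoid $M$, whose identity $1$ gives the released benchmark. An *instance* is a finite class of harnesses, including the initial harness $H_0$, with scores $R_b(H)\in[0,1]$ for $b\in M$. Following Zhu et al., the released gain and the gain destruction are

$$
G_{\rm rel}(H)=R_1(H)-R_1(H_0),\qquad
\Delta_b(H)=G_{\rm rel}(H)-\{R_b(H)-R_b(H_0)\}.
$$

Their two structural conditions have parameters $\rho\ge0$, $C\ge1$ and $d>0$.

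**Condition 1 (composition).** For all $H$ and all $a,b\in M$, we have $\Delta_{ab}(H)\le\Delta_a(H)+\Delta_b(H)+\rho$.

**Condition 2 (packing).** For $0<q\le1$, at most $(C/q)^d$ harnesses are pairwise at distance at least $q$. The distance between $H$ and $H'$ is $\max_b|\Delta_b(H)-\Delta_b(H')|$.

Fix $\varepsilon\ge0$ and $\gamma>0$ with $\eta=\varepsilon+\gamma<1$. The archive starts as $\mathcal A_0=\{1\}$. In round $t$, the Proposer chooses

$$
H_t\in\arg\max\{G_{\rm rel}(H):\ \Delta_b(H)\le\varepsilon\text{ for all }b\in\mathcal A_{t-1}\}.
$$

The Challenger then proposes $b_t\in M$. If $\Delta_{b_t}(H_t)\ge\eta$, the round is confirmed and $b_t$ is archived. Otherwise the archive is unchanged. Evaluation is exact unless stated otherwise.

### 3.2 From Archives to Free Sequences

By Condition 1, a product of $j\ge1$ archived transformations destroys at most $j\varepsilon+(j-1)\rho$ of a feasible harness's gain. Define

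$$
k=\sup\{j\ge1:\ j\varepsilon+(j-1)\rho<\eta\}.
$$

Thus $k=\lceil(\eta+\rho)/(\varepsilon+\rho)\rceil-1$ if $\varepsilon+\rho>0$, and $k=\infty$ otherwise.

Call a sequence in $M$ **$k$-free** if no term is a product of at most $k$ earlier terms. Factors may repeat and appear in any order, and the empty product is $1$. The terms of such a sequence are distinct. Let $L_k(M)$ be its greatest possible length.

## 4 Theoretical Guarantees

Proofs are in Appendix A. Logarithms are natural unless a base is shown.

**Theorem 1.** *Suppose $(C/\eta)^d\ge2$. Over all instances on $M$ satisfying Conditions 1 and 2, the largest possible number of confirmed rounds is*

$$
N=\min\left\{L_k(M),\ \left\lfloor (C/\gamma)^d\right\rfloor-1\right\}.
$$

*It is attained with a Challenger that maximizes gain destruction. If $\varepsilon+\rho>0$, there is an instance in which, until $N$ rounds have been confirmed, the Proposer's optimum is unique and exactly one transformation can be confirmed against it.*

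If $(C/\eta)^d<2$, no round can be confirmed. The last assertion means that a better Challenger cannot help, even one that returns every confirmable transformation at once. The hard instance also contains a harness with no gain destruction and almost optimal gain. The Proposer reaches it only after all $N$ confirmations.

Theorem 1 also brackets the finite-sample problem. Let $\xi<\gamma$ be the search error in Lemma 1 of Zhu et al., and let $\xi'$ be the margin they add to the confirmation threshold. On the event of that lemma, our upper-bound proof applies with $(\varepsilon+\xi,\gamma-\xi)$. Our hard instances have deterministic scores, so the lower bound applies with $(\varepsilon,\gamma+\xi')$ whenever these values meet the hypotheses.

We next take $M=S_n$, the reorderings of $n$ fields. Let $g(r)$ be Landau's function, the largest order of an element of $S_r$.

**Theorem 2.**

*(a) If $2\le r\le n$ and $k\le g(r)$, then $L_k(S_n)\ge(n-r)!$.*

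*(b) Fix $0<\delta<1$ and put*

$$
r^-=\left\lfloor\frac{(1-\delta)(\log k)^2}{2\log\log k}\right\rfloor,\qquad
r^+=\left\lceil\frac{(1+\delta)(\log k)^2}{2\log\log k}\right\rceil .
$$

*There is $k_0(\delta)$ such that, for all finite $k\ge k_0(\delta)$ and all $n$,*

$$
\begin{aligned}
L_k(S_n)&\ge(n-r^+)! &&\text{if } n\ge r^+,\\
L_k(S_n)&\le(n-r^-)!+3n/2 &&\text{if } n\ge r^-,\\
L_k(S_n)&=L_\infty(S_n)<3n/2 &&\text{if } n\le r^-.
\end{aligned}
$$

For fixed positive tolerance and large $n$, part (a) makes the packing term the smaller one in Theorem 1. The bound of Zhu et al. is then attained to within one round, even when $\rho=0$ and all transformations are reversible.

Part (b) locates the transition from factorial to linear behavior. If $\log k\sim\beta\sqrt{n\log n}$, then $L_k(S_n)=(n!)^{1-\beta^2+o(1)}$ for $0<\beta<1$. For $\beta>1$ and large $n$, it is below $3n/2$. The upper bounds follow from the next theorem.

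**Theorem 3.** *For every $\delta>0$ there is $r_0$ with the following property. If $n\ge r\ge r_0$ and $A\subseteq S_n$ has at least $(n-r)!$ elements, then every element of $\langle A\rangle$ is a product of at most*

$$
\exp\left((1+\delta)\sqrt{r\log r}\right)
$$

*elements of $A$, without inverses. Conversely, for all $n\ge r\ge2$, some set of size $(n-r)!$ requires at least $g(r)-1=\exp((1+o(1))\sqrt{r\log r})$ factors.*

The example behind Theorem 2(a) depends on the archive lacking inverses. This suggests a small change to CHASE.

**Theorem 4.** *Let $k$ be finite and $s=\lceil k/2\rceil$.*

*(a) Suppose $M$ is a group $G$, Condition 1 holds, and $b_t^{-1}$ is archived along with each confirmed $b_t$. Then the number $T$ of confirmed rounds satisfies*

$$
\sum_{j=0}^{s}\binom Tj\le|G|,\qquad\text{and hence}\qquad T\le s|G|^{1/s}.
$$

*(b) For $G=\mathbb Z_2^n$, where this change has no effect, $L_k(G)$ is the greatest length of a binary linear code with redundancy at most $n$ and minimum distance at least $k+2$. In particular, $L_k(G)\ge2^{\lfloor(n-1)/s\rfloor}$.*

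*(c) For any finite $M$ and any archive $\mathcal A\ni1$ with $|\mathcal A|<|M|^{1/k}$, some instance satisfying Condition 1 has a harness that is feasible for $\mathcal A$ and has $\max_b\Delta_b=\eta$.*

Part (a) is the Hamming bound, carried over to arbitrary groups. Part (b) shows that its exponent is attained. Part (c) applies however the archive is chosen.

## 5 Examples

**Field order.** Table 1 applies the theorems to twenty fields. Its first row uses the ratio $\eta/\varepsilon$ from the OfficeQA experiment of Zhu et al. The second uses $g(7)=12$. The last uses the subgroup-chain formula quoted in Appendix A.3.

*Table 1: Worst-case confirmed rounds for $M=S_{20}$ and $\rho=0$, under Condition 1 alone.*

| Tolerance | $k$ | Archive rule | Confirmed rounds |
|---|---|---|---|
| $\varepsilon=2\eta/3$ | 1 | CHASE | $20!-1$ |
| $\varepsilon=\eta/12$ | 11 | CHASE | at least $13!>6\times10^9$ |
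| $\varepsilon=\eta/12$ | 11 | with inverses | fewer than $3{,}500$ |
| $\varepsilon=0$ | $\infty$ | CHASE | $27$ |

**Neutralizations.** The canonical neutralizations of the Syn-Ledger benchmark are idempotent and commute. With $n$ features, they generate the monoid of subsets of $[n]$ under union. List the nonempty subsets in nonincreasing order of size. No set is a union of earlier ones, so $L_k=2^n-1$ for every $k\le\infty$. In this family, composition gives no worst-case saving even at zero tolerance.

## 6 Discussion

The two conditions used to analyze CHASE cannot yield a better round bound than Theorem 1. For reorderings, reducing the tolerance improves that bound very slowly. Archiving inverses changes its exponent once $k\ge3$, at the cost of one more entry per confirmed round.

These are worst-case statements about constructed harness classes, and they do not predict the behavior of a particular language-model Proposer. They concern archives of fixed transformations. For $S_n$ with inverses archived and fixed $k\ge3$, Theorem 4 places the exponent of $n!$ between $1/k$ and $1/\lceil k/2\rceil$. We have not determined its value.

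## Supplementary Material

## A Theory and Proofs

Section A.1 constructs the hard harnesses. Sections A.2–A.5 prove Theorems 1–4. The proof of Theorem 3 uses none of the other three theorems.

### A.1 Auxiliary Lemma and its Proof

**Lemma 1.** *Let $1\in\mathcal A\subseteq M$, and suppose $b$ is not a product of at most $k$ elements of $\mathcal A$. There is a function $f:M\to[0,\eta]$ such that:*

1. *$f(1)=0$, $f(b)=\eta$, $f\le\varepsilon$ on $\mathcal A$, and $f\ge\varepsilon$ on $M\setminus\{1\}$;*
2. *$f(xy)\le f(x)+f(y)+\rho$ for all $x,y$;*
3. *if $\varepsilon+\rho>0$, then $f(x)<\eta$ for all $x\ne b$.*

**Proof.** Put $c=\varepsilon+\rho$. If $c=0$, let $f$ be $0$ on the submonoid generated by $\mathcal A$ and $\eta$ elsewhere.

Suppose $c>0$. Let $w(x)$ be the least number of elements of $\mathcal A$ with product $x$, or $\infty$ if there is no such product. Put $\theta=\max\{\varepsilon,\eta-c\}<\eta$. Define $f(1)=0$, $f(b)=\eta$, and

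$$
f(x)=\min\{cw(x)-\rho,\ \theta\}\qquad(x\ne1,b).
$$

Properties 1 and 3 are immediate. Since $w(b)\ge k+1$ and $c(k+1)-\rho\ge\eta$, the inequality $f(x)\le cw(x)-\rho$ holds for every $x\ne1$, including $b$.

Property 2 is trivial if $x$, $y$ or $xy$ equals $1$, so assume otherwise. If $f(x)\ge\theta$ or $f(y)\ge\theta$, then

$$
f(x)+f(y)+\rho\ge\theta+c\ge\eta\ge f(xy).
$$

In the remaining case,

$$
f(x)+f(y)+\rho=c\{w(x)+w(y)\}-\rho\ge cw(xy)-\rho\ge f(xy).\qquad\square
$$

### A.2 Proof of Theorem 1

**Upper bound.** Number the confirmed rounds $1,\dots,T$. Each $H_t$ is feasible for $b_1,\dots,b_{t-1}$. By Condition 1, every product of at most $k$ of these destroys less than $\eta$. Since $\Delta_{b_t}(H_t)\ge\eta$, the sequence is $k$-free, and $T\le L_k(M)$.

For $1\le i<t$, we have $\Delta_{b_i}(H_i)-\Delta_{b_i}(H_t)\ge\gamma$. Also $\Delta_{b_i}(H_i)-\Delta_{b_i}(H_0)\ge\eta\ge\gamma$. Condition 2 applied to $H_0,\dots,H_T$ gives $T+1\le(C/\gamma)^d$.

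**Lower bound.** Take a $k$-free sequence $b_1,\dots,b_N$. Let $f_t$ be given by Lemma 1 for $\mathcal A=\{1,b_1,\dots,b_{t-1}\}$ and $b=b_t$. Put $f_{N+1}=0$. Choose gains $1-\eta>a_1>\dots>a_{N+1}>0$, as close together as desired, and set

$$
R_b(H_0)=\eta,\qquad R_b(H_t)=\eta+a_t-f_t(b)\in[0,1].
$$

These scores are realized by harnesses that observe the protocol $b$ and earn the displayed partial credit on every task. We have $G_{\rm rel}(H_t)=a_t$ and $\Delta_b(H_t)=f_t(b)$, so Condition 1 holds.

The harnesses $H_1,\dots,H_N$ are within distance $\gamma$ of one another. The harnesses $H_0$ and $H_{N+1}$ are at distance zero, and all distances are at most $\eta$. A $q$-separated set therefore has at most $N+1$ members if $q\le\gamma$, at most two if $\gamma<q\le\eta$, and at most one if $q>\eta$. In each case this is at most $(C/q)^d$, so Condition 2 holds.

Suppose the archive is $\{1,b_1,\dots,b_{t-1}\}$ with $t\le N$. Then $H_1,\dots,H_{t-1}$ are infeasible and $H_t$ is feasible, so $H_t$ is the unique optimum. The transformation $b_t$ maximizes its gain destruction and is confirmed. If $\varepsilon+\rho>0$, no other transformation can be confirmed. Induction on $t$ completes the proof. $\square$

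### A.3 Proof of Theorem 2

**(a)** Choose $\sigma\in S_r$ of order $g(r)\ge2$. List, in any order, the $(n-r)!$ permutations that act as $\sigma$ on $[r]$. A product of $j$ of them acts there as $\sigma^j$. For $0\le j\le k\le g(r)$, this equals $\sigma$ only when $j=1$. The terms are distinct, so the list is $k$-free.

**(b)** As $k\to\infty$,

$$
\sqrt{r^\pm\log r^\pm}=\left(\sqrt{1\pm\delta}+o(1)\right)\log k .
$$

Landau (1903) proved that $\log g(r)\sim\sqrt{r\log r}$. Hence $g(r^+)\ge k$ for large $k$, and (a) gives the first bound.

A sequence in a finite group is $\infty$-free exactly when each term enlarges the subgroup generated so far. Each step of a longest subgroup chain can be made by adding one generator. Thus $L_\infty(S_n)$ is the length of such a chain. Cameron et al. (1989) show that this length is $\lceil3n/2\rceil-\nu(n)-1<3n/2$, where $\nu(n)$ counts the ones in the binary expansion of $n$.

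For large $k$, Theorem 3 with $r=r^-$ and a small enough error parameter gives word length at most $k$. Let $n\ge r^-$, take a $k$-free sequence, and consider $t>(n-r^-)!$. Every element of $\langle b_1,\dots,b_{t-1}\rangle$ is a product of at most $k$ of these terms. So $b_t$ enlarges the subgroup, which can happen fewer than $3n/2$ times. This proves the second bound.

If $n\le r^-$, regard $S_n$ as a subgroup of $S_{r^-}$. The same argument then applies to every $t>0!=1$, and $b_1\ne1$. Hence every $k$-free sequence is $\infty$-free. The converse holds by definition. $\square$

### A.4 Proof of Theorem 3

For the converse statement, take the set in the proof of Theorem 2(a). An element acting as $\sigma^{-1}$ on $[r]$ needs at least $g(r)-1$ factors.

For a finite group $G$, let $D(G)$ be its largest diameter over all generating sets, with inverses allowed. Let $D^+(G)$ be the same quantity without inverses. We use the following known results.

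- **(F1)** Every $G\le S_m$ has $D(G)\le\exp((1+o(1))\sqrt{m\log m})$ as $m\to\infty$ (Babai and Seress, 1992).
- **(F2)** $D^+(G)=O(D(G)(\log|G|)^2)$ (Babai, 2006, Corollary 2.3).
- **(F3)** If $K\trianglelefteq G$, then $2D(G)+1\le(2D(K)+1)(2D(G/K)+1)$. This follows from Schreier's lemma (Dona, 2019, Lemma 2.1).
- **(F4)** $D(\mathrm{Alt}(m))\le\exp(O((\log m)^4\log\log m))$ (Helfgott and Seress, 2014).
- **(F5)** A direct product of $j$ simple alternating groups, each of degree at most $m$ and diameter at most $D_0$, has diameter $O(j^3mD_0)$. A direct product of $j$ simple groups of order at most $a$ has diameter $O_a(j^3)$ (Dona, 2019, Theorem 1.1).
- **(F6)** A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $4^m$ (Praeger and Saxl, 1980).

Lemma 2 treats large $r$ through the structure of $\langle A\rangle$, using block systems as Babai and Seress do. Lemma 3 treats small $r$, where the word length must have no dependence on $n$.

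**Lemma 2.** *Fix $0<\delta<1/4$. Suppose $(\log n)^{10}\le r\le n$, and $G\le S_n$ has order at least $(n-r)!$. Then, as $r\to\infty$ and uniformly in $n$ and $G$,*

$$
\log D^+(G)\le(1+o(1))\sqrt{\frac{r\log r}{1-2\delta}}.
$$

**Proof.** Since $n\ge r$, we may take $n$ large in terms of $\delta$.

*Step 1: few points lie in thin orbits.* Call an orbit $O$ *thin* if the induced group $G^O$ has order at most $n^{\delta|O|}$, and *thick* otherwise. Let $u$ be the number of points in thin orbits. We claim that

$$
u\le r/(1-2\delta).\tag{A.1}
$$

This is clear if $u\le r$ or $r\ge(1-\delta)n$. Otherwise, $|G|\le(n-u)!\,n^{\delta u}$ gives

$$
n^{\delta u}\ge\frac{(n-r)!}{(n-u)!}\ge\left(\frac{n-r}{e}\right)^{u-r}\ge n^{(u-r)/2},
$$

which proves (A.1).

*Step 2: structure of thick orbits.* Put $m_*=\lceil n^{\delta/4}\rceil$ and $B=\lceil4/\delta\rceil$. In an orbit $O$, take a maximal chain of invariant partitions, with block sizes $1=s_0<\dots<s_h=|O|$. The stabilizer of a level-$i$ block induces a primitive group $P_i$ on its $m_i=s_i/s_{i-1}$ sub-blocks. Therefore

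$$
\log_n|G^O|\le\sum_{i=1}^h\frac{|O|}{s_i}\log_n|P_i| .
$$

If $m_i<m_*$ or $P_i\not\supseteq\mathrm{Alt}(m_i)$, then $|P_i|\le n^{\delta m_i/4}$, by (F6) in the second case. Block sizes at least double at each level, so these levels contribute at most $\delta|O|/2$. Levels with $s_{i-1}>B$ contribute at most $2|O|/B\le\delta|O|/2$, because $|P_i|\le n^{m_i}$.

Every thick orbit thus has a level with $P_i\supseteq\mathrm{Alt}(m_i)$, $m_i\ge m_*$ and $s_{i-1}\le B$. Choose one such level in each thick orbit. Call its blocks *cells* and their sub-blocks *atoms*.

*Step 3: there are few cells.* Suppose there are $p$ cells in all. Form $\lfloor p/2\rfloor$ disjoint pairs of cells. For each pair, choose $m_*-1$ disjoint transpositions, each exchanging a point of one cell with a point of the other. Every cell keeps an untouched point.

These transpositions generate a group $E$ of order $2^{\lfloor p/2\rfloor(m_*-1)}$. An element of $E\cap G$ fixes a point of every cell. It therefore preserves every cell, and so is the identity. Hence $|E|\le n!/|G|\le n^r$, and

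$$
p\le1+\frac{2r\log_2n}{m_*-1}=o(r).
$$

*Step 4: a normal series.* Let $G_1$ be the kernel of the action on cells. Let $G_2$ consist of the elements of $G_1$ that permute the atoms of every cell evenly. Let $G_3$ be the kernel on atoms, and $G_4$ the kernel on the points of thick orbits. Then $G\ge G_1\ge G_2\ge G_3\ge G_4$, and all are normal in $G$. We bound each factor.

- $G/G_1$ has degree $p=o(r)$. By (F1), its diameter is $\exp(o(\sqrt{r\log r}))$.
- $G_1/G_2$ is an elementary abelian $2$-group of rank at most $n$, so its diameter is at most $n$.
- On the atoms of a cell, $G_2$ induces a normal subgroup of $P_i$ contained in $\mathrm{Alt}(m_i)$. This subgroup is trivial or all of $\mathrm{Alt}(m_i)$. A subdirect product of nonabelian simple groups is isomorphic to a direct product of some of them. By (F4) and (F5), $D(G_2/G_3)\le\exp((\log n)^5)$.
- $G_3/G_4$ is a permutation group with orbits of size at most $B$. Its diameter is $n^{O_B(1)}$, as shown below.
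- $G_4$ acts faithfully on the $u$ thin points. By (F1) and (A.1), its diameter is at most $\exp((1+o(1))\sqrt{r\log r/(1-2\delta)})$.

For the fourth item, start with $K=G_3/G_4$ and repeatedly replace $K$ by the intersection of its maximal normal subgroups. Each step properly shrinks the group induced on every atom where that group is nontrivial, since maximal normal subgroups pull back to maximal normal subgroups. The process therefore ends within $\log_2(B!)$ steps. Each quotient is a direct product of $O_B(n)$ simple groups of order at most $B!$. Now (F5) and (F3) give the claim.

Combine the five bounds by (F3), and apply (F2). All terms other than the last contribute $o(\sqrt{r\log r})$ to the logarithm, because $(\log n)^5\le\sqrt r$. $\square$

**Lemma 3.** *Let $n$ be sufficiently large, $1\le r\le(\log n)^{10}$, and $A\subseteq S_n$ with $|A|\ge(n-r)!$. Then $G=\langle A\rangle$ has an orbit $\Omega$ whose complement has at most $(1+o(1))r$ points. Moreover, the inverse-free words in $A$ of length $O(r^3)$ cover a coset of $\mathrm{Alt}(\Omega)$. The implied constant is absolute, and the $o(1)$ tends to zero as $n\to\infty$, uniformly in $r$ and $A$.*

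**Proof.** Step 1 is the standard density-increment argument, as in Keevash and Lifshitz (2023), applied at two scales. Step 4 treats large representations as in Gowers (2008). Write $(a)_j=a(a-1)\cdots(a-j+1)$.

*Step 1: two random elements of $A$.* Let $A'$ be the larger of the even and odd parts of $A$. Then $|A'|/n!\ge n^{-2r}$. For a partial injection $\varphi$ with domain $I\subseteq[n]$, let $A'_\varphi$ be the set of its extensions in $A'$. Given $\tau>1$, choose $\varphi$ to maximize

$$
\tau^{-|I|}\,|A'_\varphi|/(n-|I|)!.
$$

Comparison with the empty injection gives

$$
1\ge\frac{|A'_\varphi|}{(n-|I|)!}\ge\tau^{|I|}n^{-2r},\qquad\text{so}\qquad |I|\le\frac{2r\log n}{\log\tau}.\tag{A.2}
$$

Comparison with extensions of $\varphi$ shows that, for $\pi$ uniform in $A'_\varphi$ and distinct $x_1,\dots,x_j\notin I$,

$$
\Pr(\pi x_1=y_1,\dots,\pi x_j=y_j)\le\tau^j/(n-|I|)_j.\tag{A.3}
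$$

Let $X$ be this random element for $\tau=\exp(n^{-1/4})$. Its fixed domain $I$ has $|I|\le n^{1/4+o(1)}$. Let $Y$ be the element for $\tau=\sqrt n$, and call its fixed domain $J$. By (A.2) and (A.3),

$$
|J|\le4r,\qquad \max_\pi\Pr(Y=\pi)\le\frac{n^{6r}}{n!},\qquad \max_y\Pr(Yx=y)\le\frac2{\sqrt n}\quad(x\notin J).\tag{A.4}
$$

By (A.3) for $X$, every point outside $I$ has an orbit of size greater than $n/2$. There is only one such orbit. Call it $\Omega$, and put $m=|\Omega|$ and $U=[n]\setminus\Omega\subseteq I$.

By (A.4), every point outside $J$ has an orbit of size at least $\sqrt n/2>|U|$. Hence $U\subseteq J$, and $u=|U|\le4r$. If $u>r$, then $(n-r)!\le|G|\le(n-u)!\,u!$ gives

$$
u-r\le\frac{4r\log(4r)}{\log(n/2)}=o(r).
$$

This proves the first assertion.

Each of $X$ and $Y$ has a fixed sign and a fixed restriction to $U$. Consequently, any fixed product of copies of $X$, copies of $Y$ and elements of $G$ takes its values in a single coset of $\mathrm{Alt}(\Omega)$ in $\mathrm{Sym}(\Omega)\times\mathrm{Sym}(U)$.

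*Step 2: spreading every point.* For a random word $W$, call $x$ *pinned* if $Wx$ is deterministic. Call it *spread* if $\max_y\Pr(Wx=y)\le2/\sqrt n$. Start with $W=Y$. The points of $J$ are pinned and all other points are spread.

Suppose $x\in\Omega$ is pinned. The directed graph on $\Omega$ with edges $y\to ay$, for $a\in A$, is strongly connected because $G$ is finite. A shortest path from $Wx$ to $\Omega\setminus J$ gives an inverse-free word $w$ of length at most $|J|$ with $wWx\notin J$. Replace $W$ by $Y'wW$, where $Y'$ is a fresh independent copy of $Y$.

Now $x$ is spread. Spread points remain spread under an independent random permutation. Every other pinned point either stays pinned or becomes spread. After at most $|J|$ replacements, all of $\Omega$ is spread, and $W$ has length $O(r^2)$.

*Step 3: mixing tuples.* Put $Z=XW$, with $X$ independent of $W$, and let $\ell=21r$. Fix an $\ell$-tuple of distinct points of $\Omega$. Its image under $W$ meets $I$ with probability at most $2\ell|I|/\sqrt n\le n^{-1/4+o(1)}$.

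Condition on an image that avoids $I$. By (A.3), each value of the image under $Z$ then has probability at most

$$
\frac{\exp(\ell n^{-1/4})}{(n-|I|)_\ell}\le\frac{1+n^{-1/4+o(1)}}{(m)_\ell}.
$$

So the image under $Z$ is within total variation distance $n^{-1/4+o(1)}$ of uniform.

Let $P$ be the transition matrix of $Z$ on these tuples, and $\Pi$ the uniform transition matrix. The absolute row sums of $P-\Pi$ are at most $n^{-1/4+o(1)}$. Its absolute column sums are at most $2$, since both matrices are doubly stochastic. The squared operator norm is at most the product of these two bounds. Thus, for large $n$,

$$
\|P-\Pi\|\le n^{-1/9}.\tag{A.5}
$$

*Step 4: covering a coset.* Identify $Z$ with its restriction to $\Omega$, which determines it. For a partition $\lambda$ of $m$, let $\widehat Z(\lambda)$ be the expectation of $Z$ in the corresponding unitary irreducible representation. The point masses of $Z$ are no larger than the largest one of $Y$. Plancherel's identity and (A.4) give

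$$
\sum_\lambda\dim(\lambda)\,\|\widehat Z(\lambda)\|_{\rm HS}^2=m!\sum_\pi\Pr(Z=\pi)^2\le n^{6r}.\tag{A.6}
$$

We claim that $\|\widehat Z(\lambda)\|\le n^{-1/9}$ except at the trivial and sign representations. If $\lambda_1\ge m-\ell$, then $\lambda$ occurs in the action on $\ell$-tuples by Young's rule, and (A.5) applies. The sign of $Z$ is fixed, so the same bound holds when the conjugate partition has $\lambda'_1\ge m-\ell$.

In the remaining case we bound the dimension, and may assume $\lambda_1\ge\lambda'_1$. Then $\lambda_1\ge a:=\lceil\sqrt m\rceil\ge\ell$, and more than $\ell$ boxes lie below the first row. So $\lambda$ contains a diagram with $a$ boxes in its first row and exactly $\ell$ below it. Put $1,\dots,\ell$ at the start of its first row. Any $\ell$ of the other $a$ entries can then be placed below the first row in a standard tableau. Each such tableau extends to $\lambda$, so

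$$
\dim(\lambda)\ge\binom a\ell\ge(a/\ell)^\ell\ge n^{\ell/3}=n^{7r}.
$$

By (A.6), $\|\widehat Z(\lambda)\|^2\le n^{-r}$. This proves the claim.

Let $V$ be the product of $27r+1$ independent copies of $Z$. The claim and (A.6) give

$$
m!\sum_\pi\Pr(V=\pi)^2\le2+n^{-2\cdot27r/9}\,n^{6r}=3.
$$

By Cauchy–Schwarz, the support $S$ of $V$ has at least $m!/3$ elements. It lies in one coset $v\,\mathrm{Alt}(\Omega)$, which has size $m!/2$. For any $z\in v^2\mathrm{Alt}(\Omega)$, both $S$ and $zS^{-1}$ fill more than half of $v\,\mathrm{Alt}(\Omega)$, so they intersect. Hence $SS=v^2\mathrm{Alt}(\Omega)$. Every element of $SS$ is an inverse-free word of length $O(r^3)$. $\square$

**Completion of the proof.** Let $G=\langle A\rangle$ and $r\to\infty$. If $r\ge(\log n)^{10}$, apply Lemma 2 with a sufficiently small parameter.

Otherwise, apply Lemma 3. Since $G$ contains a coset of $\mathrm{Alt}(\Omega)$, it contains $\mathrm{Alt}(\Omega)$ as a normal subgroup. The quotient $Q$ embeds in $\mathbb Z_2\times\mathrm{Sym}(U)$, and hence in a symmetric group of degree $(1+o(1))r$. By (F1) and (F2),

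$$
D^+(Q)\le\exp\left((1+o(1))\sqrt{r\log r}\right).
$$

Words of length at most $D^+(Q)$ move the coset of Lemma 3 onto every coset of $\mathrm{Alt}(\Omega)$ in $G$. Every element of $G$ therefore has length at most $D^+(Q)+O(r^3)$. $\square$

### A.5 Proof of Theorem 4

**(a)** Number the confirmed rounds $1,\dots,T$. For each $S\subseteq[T]$ with $|S|\le s$, multiply the $b_i$ with $i\in S$ in increasing order of index. Suppose two different sets give the same product. Cancel their common largest indices from the right, until the largest remaining index $t$ belongs to only one set.

This leaves $xb_t=y$, where $x$ and $y$ are products of at most $s-1$ and $s$ earlier terms. Then $b_t=x^{-1}y$ is a product of at most $2s-1\le k$ transformations archived before round $t$. Condition 1 gives $\Delta_{b_t}(H_t)<\eta$, a contradiction.

The products are therefore distinct, which is the first inequality. The second follows from $\binom Ts\ge(T/s)^s$ when $T\ge s$, and is trivial otherwise.

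**(b)** A sequence in $\mathbb Z_2^n$ is $k$-free exactly when no nonempty set of at most $k+1$ terms sums to zero. Equivalently, its terms are the columns of a parity-check matrix for a code of distance at least $k+2$. Here the zero code has infinite distance.

The lower bound is the classical extended BCH construction. Put $m=\lfloor(n-1)/s\rfloor$; the case $m=0$ is trivial. For $x\in\mathbb F_{2^m}$, regard $(1,x,x^3,\dots,x^{2s-1})$ as a binary vector of length $sm+1\le n$. Suppose the vectors indexed by a nonempty set $S$ sum to zero. Repeated squaring gives $\sum_{x\in S}x^j=0$ for all $0\le j\le2s$. By the Vandermonde determinant, $|S|\ge2s+2\ge k+2$.

**(c)** Since $1\in\mathcal A$, there are at most $|\mathcal A|^k<|M|$ products of at most $k$ archived transformations. Choose $b$ outside this set, and let $f$ be given by Lemma 1. Realizing $f$ as the gain destruction of a harness, as in Section A.2, gives the required instance. $\square$
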